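# A Short Proof of Uniform Boundedness for a Regularized Distributed Estimator under a Corrected Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the feasibility theorem of Duan, Wang, Duan and Chen, which asserts that the approximate covariance matrices of their distributed robust estimator are uniformly bounded above and below. The printed statement is shown to be false. It is corrected by using the spectral radius of the inner-coupling matrix instead of the real parts of its eigenvalues, by requiring a positive definite modified noise covariance, and by bounding the regularized information matrix away from zero. The last requirement is automatic for time-invariant networks. Under uniform bounds on the sensor, uncertainty and noise matrices, the corrected theorem follows from one induction. The proof needs neither observability nor invertible dynamics, and it allows a weaker coupling condition. For time-invariant networks, convergence of the recursion is deduced, together with bounded mean-square errors when the process model is exact, the fusion weights are constant and a norm condition holds.

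**Index Terms:** Distributed state estimation, complex network, regularized least squares, coupled Riccati recursion.

## I. Introduction

In a complex network, each node's estimator has to account for the errors of its neighbors. Kalman-type designs therefore lead to coupled Riccati-like recursions, whose boundedness decides whether the estimator can run indefinitely. Building on Sayed's regularized least-squares filter [2], Duan et al. [1] constructed such a recursion for nonlinear networks with norm-bounded uncertainties. Their central result, [1, Theorem 2], bounds it under a criterion that is checked only once. Their convergence and mean-square error (MSE) results rest on this theorem. Two approaches to results of this kind are relevant here: the observability-based approach and the comparison approach.

The observability-based approach is taken in [1]. The node matrices are stacked, the dynamics are inverted, and an information inequality is iterated until an observability Gramian appears. The resulting inequality is summed over the nodes, and a Lyapunov argument is invoked. Later, Duan et al. [3] treated a related recursion without regularization under a mean-square detectability condition.

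The comparison approach dominates a Riccati map by an order-preserving affine map. It is standard for filtering with intermittent observations [4] and for Markov jump systems [5]. Hu et al. [6] analyzed an unregularized distributed Riccati equation through the spectral radius of a linear operator, and Wu and Lin [7] studied Lyapunov and Riccati equations as positive systems. These works concern other recursions, and no second proof of [1, Theorem 2] is known to the present author.

This paper applies the comparison approach directly to the recursion of [1]. The regularization bounds the local term regardless of the past, and the coupling term is dominated by a linear map. Both inequalities already occur in [1, Appendix D]. The point here is that, with an explicit comparison matrix for each node, they give the whole upper bound.

Three results are obtained. *First*, a corrected form of [1, Theorem 2] is proved in a few lines. It assumes bounded data, a positive definite modified noise covariance, a uniformly positive regularized information matrix and a spectral-radius condition. It drops the nonsingularity and observability assumptions of [1]. *Second*, counterexamples show that the printed theorem cannot be proved as it stands. *Third*, the convergence and MSE results of [1] are recovered for time-invariant networks, the latter for an exact process model and constant fusion weights.

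Section II recalls the estimator, Section III states the results, Section IV contains the counterexamples, and Section V concludes. Appendix A contains the entire proof of the main theorem. All references to statements in [1] concern its arXiv version.

## II. Preliminaries and Problem Statement

### A. Notations and a Useful Lemma

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the all-ones vector. Symmetric matrices are ordered by positive semidefiniteness.

The main theorem uses two textbook facts: inversion reverses the order of positive definite matrices, and $\|B^t\|^{1/t}\to\rho(B)$ for every square matrix $B$. The following standard lemma (cf. [4]) is needed only for the convergence result.

**Lemma 1.** For $D\ge0$, the map $\varphi_D(X)=(X^{-1}+D)^{-1}$ extends to a continuous, nondecreasing and concave map on $\{X\ge0\}$.

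*Proof.* Put $C=D^{1/2}$ and $L_X=XC(I+CXC)^{-1}$. By the matrix inversion lemma, $\varphi_D(X)=X-L_XCX$, which is continuous on $\{X\ge0\}$. For every $L$,
$$(I-LC)X(I-LC)^T+LL^T=\varphi_D(X)+(L-L_X)(I+CXC)(L-L_X)^T .$$
Hence $v^T\varphi_D(X)v$ is, for each $v$, a minimum of nondecreasing affine functions of $X$. ∎

### B. Problem Statement

The network of [1] has $N\ge2$ nodes, governed by
$$
\begin{aligned}
x_{k+1,i}&=\hat f(x_{k,i})+\Delta f_{k,i}x_{k,i}+a\sum_j\pi_{ij}Gx_{k,j}+\omega_{k,i},\\
y_{k,i}&=H_ix_{k,i}+\nu_{k,i}.
\end{aligned}\tag{1}
$$
Here $x_{k,i}\in\mathbb R^n$, $a>0$, and $\pi_{ij}=0$ for non-neighbors. The noises are mutually independent, zero-mean, white and Gaussian, with covariances $Q_{k,i}>0$ and $R_{k,i}>0$.

The model uncertainty is $\Delta f_{k,i}=E_{1,k,i}\Delta_{1,k,i}$. With $e_{k,i}=x_{k,i}-\hat x_{k,i}$ and $F_{k,i}$ the Jacobian of $\hat f$ at the estimate $\hat x_{k,i}$, the nonlinearity satisfies
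$$\hat f(x_{k,i})-\hat f(\hat x_{k,i})=(F_{k,i}+E_{2,k,i}\Delta_{2,k,i})e_{k,i}.$$
Both $\Delta_{1,k,i}$ and $\Delta_{2,k,i}$ have norm at most one.

Write $A_{k,i}=F_{k,i}+a\pi_{ii}G$ and $E_{k,i}=[E_{1,k,i},\,E_{2,k,i}]$. Define $W=[w_{ij}]$ by
$$w_{ii}=0,\qquad w_{ij}=(a+a^2)(N-1)\pi_{ij}^2\quad(j\ne i).$$
The design parameters are
$$
\begin{aligned}
\lambda_{k,i}&=\gamma\,\|R_{k+1,i}^{-1/2}H_iE_{k,i}\|^2,\\
\hat R_{k+1,i}&=(1+a)^{-1}R_{k+1,i}-\lambda_{k,i}^{-1}H_iE_{k,i}E_{k,i}^TH_i^T,\\
S_{k,i}&=H_i^T\hat R_{k+1,i}^{-1}H_i+2\lambda_{k,i}I .
\end{aligned}\tag{2}
$$
The constant $\gamma>0$ equals $(1+\beta)/(1+a)$ in [1]. As there, $\lambda_{k,i}>0$ is needed for (2) to be defined. The matrix $S_{k,i}$ is called the regularized information matrix.

Starting from $P_{0,i}>0$, the recursion [1, (7)] reads
$$P_{k+1,i}=M_{k+1,i}+\sum_jw_{ij}\,GY_{k,ij}G^T,\tag{3}$$
where
$$
\begin{aligned}
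M_{k+1,i}&=(1+a)\big[(A_{k,i}P_{k,i}A_{k,i}^T+Q_{k,i})^{-1}+S_{k,i}\big]^{-1},\\
Y_{k,ij}&=\big(P_{k,j}^{-1}+w_{ij}G^TH_i^TR_{k+1,i}^{-1}H_iG\big)^{-1}.
\end{aligned}
$$
The estimator gains are
$$
\begin{aligned}
K_{1,k+1,i}&=(1+a)^{-1}M_{k+1,i}H_i^T\hat R_{k+1,i}^{-1},\\
K_{2,k+1,ij}&=a\pi_{ij}w_{ij}\,GY_{k,ij}G^TH_i^TR_{k+1,i}^{-1}.
\end{aligned}\tag{4}
$$

Theorem 2 of [1] assumes that $A_{k,i}$ is nonsingular, that $(A_{k,i},H_i)$ is uniformly observable, and that the data are uniformly bounded. It asserts uniform upper and lower bounds on $P_{k,i}$ whenever every eigenvalue $z$ of $G$ satisfies
$$|\operatorname{Re}z|<(a+a^2)^{-1/2}(N-1)^{-1}\big(\max_{i,j}\pi_{ij}\big)^{-1}.\tag{5}$$

**Problem 1:** In what form is this assertion true, and how can it be proved directly?

**Problem 2:** What follows for the convergence of the gains and for the MSE?

## III. Main Results

### A. Boundedness Analysis of Estimator Gains

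By (2), the smallest eigenvalue of $R_{k+1,i}^{-1/2}\hat R_{k+1,i}R_{k+1,i}^{-1/2}$ is $\delta=(1+a)^{-1}-\gamma^{-1}$. Hence
$$\delta R_{k+1,i}\le\hat R_{k+1,i}\le R_{k+1,i},\tag{6}$$
and $\hat R_{k+1,i}$ is positive definite exactly when $\delta>0$.

**Assumption 1.** One has $\delta>0$, and there are positive constants such that, for all $k$ and $i$,
$$\|H_i\|\le\kappa_H,\qquad\|E_{k,i}\|\le\kappa_E,\qquad Q_{k,i}\ge\kappa_\omega I,\qquad R_{k,i}\ge\kappa_\nu I .$$

**Remark 1.** The proof in [1] uses all of these conditions. The noise bounds are written there for $\|Q_{k,i}\|$ and $\|R_{k,i}\|$, but are applied in the matrix form above. Positivity of $\hat R_{k+1,i}$ is used without being stated. For the value of $\gamma$ in [1], it means $1+\beta>(1+a)^2$.

**Assumption 2.** There is $\mu>0$ such that $S_{k,i}\ge\mu I$ for all $k$ and $i$.

**Remark 2.** Given $\delta>0$, this holds at node $i$ whenever $\inf_k\lambda_{k,i}>0$, and so in every time-invariant network. By (6), it also holds when $H_i$ has full column rank and $R_{k,i}$ is bounded. It is absent from [1], and Example 2 shows that observability cannot replace it.

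**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that
$$\rho(W)\,\rho(G)^2<1.\tag{7}$$
Then, for any $P_{0,i}>0$, there are constants $p,\bar p>0$ such that
$$pI\le P_{k,i}\le\bar pI\qquad\text{for all }k\ge1\text{ and all }i .$$
These constants do not depend on the matrices $A_{k,i}$. With $\pi_m=\max_{i\ne j}|\pi_{ij}|$, condition (7) holds in particular if
$$\rho(G)<(a+a^2)^{-1/2}(N-1)^{-1}\pi_m^{-1}.\tag{8}$$

See Appendix A for the proof. Since $M_{k,i}\le P_{k,i}$ and $Y_{k,ij}\le P_{k,j}$, it follows from (6) that the gains (4) are uniformly bounded too.

**Remark 3.** Condition (8) is the criterion (5) with moduli in place of real parts and signed weights. If $G$ has real eigenvalues and the off-diagonal weights are nonnegative, as in the simulation of [1], then (5) implies (8). Condition (7) is weaker still. For instance, on an acyclic graph $\rho(W)=0$, so every $G$ is allowed.

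**Remark 4.** Assumption 2 can always be enforced without changing the plant. Fix $\lambda_0>0$ and put $s=\max\{1,(\lambda_0/\lambda_{k,i})^{1/2}\}$. Multiply $E_{k,i}$ by $s$, and divide $\Delta_{1,k,i}$ and $\Delta_{2,k,i}$ by $s$. This preserves (1) and $\hat R_{k+1,i}$, and replaces $\lambda_{k,i}$ in the filter by $\max\{\lambda_{k,i},\lambda_0\}$. Appendix A uses $\kappa_E$ only to bound $\lambda_{k,i}$ from above, so it applies to the rescaled filter.

The next result shows that no weaker condition on $W$ and $G$ alone can be obtained by ignoring the measurements in the coupling term.

**Proposition 1.** Let Assumption 1 hold, and let $H_iG=0$ for all $i$. If (7) fails, then $\sum_i\operatorname{Tr}P_{k,i}\to\infty$.

See Appendix B for the proof.

**Assumption 3.** The matrices $F_{k,i}$, $E_{k,i}$, $Q_{k,i}$ and $R_{k,i}$ are deterministic and independent of $k$.

**Corollary 1.** Under Assumptions 1 and 3 and condition (7), each $P_{k,i}$ converges to a positive definite limit that is independent of the initial matrices. Consequently, the gains (4) converge.

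See Appendix C for the proof. This recovers [1, Corollary 2], with the coupling condition made explicit and with any positive definite initialization.

### B. Boundedness Analysis of MSE

Let $\Delta f_{k,i}=0$. As in [1, Appendix F], the estimator then has no correction for model uncertainty and takes the form
$$
\begin{aligned}
\bar x_{k+1,i}&=\hat f(\hat x_{k,i})+a\sum_j\pi_{ij}G\hat x_{k,j},\\
\hat x_{k+1,i}&=\bar x_{k+1,i}+K_{k+1,i}(y_{k+1,i}-H_i\bar x_{k+1,i}),\\
K_{k+1,i}&=(1-\alpha_{k,i})K_{1,k+1,i}+\alpha_{k,i}\frac{\sum_{j\ne i}K_{2,k+1,ij}}{\sum_{j\ne i}\pi_{ij}} .
\end{aligned}\tag{9}
$$
Here $\alpha_{k,i}\in[0,1]$ is the fusion weight. The last term is omitted if $\alpha_{k,i}=0$, and its denominator is assumed nonzero otherwise.

Under Assumption 3, put $A=\operatorname{diag}\{A_i\}$ and $\mathcal H_k=\operatorname{diag}\{I-K_{k,i}H_i\}$. For constant weights, the limit $\mathcal H=\lim_k\mathcal H_k$ exists under the hypotheses of Corollary 1.

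**Theorem 2.** Let Assumptions 1 and 3 and condition (7) hold. Suppose that $\Delta f_{k,i}=0$, that $\alpha_{k,i}=\alpha_i$ is constant, that $P_{0,i}$ is deterministic, and that the initial errors have finite second moments. Let $\|E_{2,i}\|\le\kappa_{E,2}$ and $\|G\|\le\kappa_G$, and let all singular values of $A$ be at least $\kappa_F>0$. If
$$\|\mathcal HA\|<\Big(1+\kappa_F^{-1}\kappa_{E,2}+a\pi_m\kappa_F^{-1}\kappa_G\sqrt{N(N-1)}\Big)^{-1},\tag{10}$$
then $\limsup_k\mathbb E\|e_{k,i}\|^2$ is bounded by a constant independent of the initial errors. If, in addition, the $\Delta_{2,k,i}$ are deterministic and the initial errors have zero mean, the estimator is unbiased.

See Appendix D for the proof.

**Remark 5.** Theorem 2 is narrower than the printed [1, Theorem 3]. That result also claims the optimized weights, although its error analysis is carried out only for $\alpha_{k,i}=0$. Example 4 refutes the claim for the optimized weights. Moreover, $\kappa_F$ here bounds the smallest singular value, $\mathcal H$ is the limit of the actual coupled recursion, and unbiasedness is conditional. Appendix F of [1] writes $\lambda_{k,i}I$ in place of $2\lambda_{k,i}I$; this changes only constants in the arguments below.

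## IV. Counterexamples

Unless stated otherwise, take
$$N=2,\quad\pi_{12}=\pi_{21}=1,\quad\pi_{11}=\pi_{22}=-1,\quad a=0.1,\quad\beta=0.5,\quad Q_{k,i}=I,\quad R_{k,i}=1 .$$
Then $w_{12}=w_{21}=0.11$, $\gamma=15/11$ and $\delta=29/165$.

In Examples 1 and 2, let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$, and let $C$ be the permutation matrix with $u_3\mapsto u_2\mapsto u_1\mapsto u_3$. Take $H_i=u_1^T$, $E_{2,k,i}=0$ and $\hat f(x)=(C-a\pi_{11}G)x$. Then $A_{k,i}=C$ is orthogonal and its three-step observability Gramian is $I$. Both examples therefore satisfy Assumptions 1–3 of [1].

**Example 1 (real parts do not suffice).** Let $E_{1,k,i}=I$ and $G=4(u_3u_2^T-u_2u_3^T)$. The eigenvalues of $G$ are $0$ and $\pm4\sqrt{-1}$, so (5) holds. However, $H_iG=0$ and $\rho(W)\rho(G)^2=1.76$. By Proposition 1, the recursion is unbounded.

The same recursion arises for $\pi_{12}=\pi_{21}=-1$ and $\pi_{11}=\pi_{22}=0.01$. In that case even $\rho(G)$ is below the right side of (5), so the absolute values in $\pi_m$ are needed as well.

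**Example 2 (Assumption 2 cannot be dropped).** Let $E_{1,k,i}=(k+1)^{-1}I$ and $G=4u_3u_2^T$. Since $G^2=0$, conditions (5), (7) and (8) all hold. Here $\lambda_{k,i}=\lambda_k=\gamma(k+1)^{-2}$ tends to zero.

If both nodes start from the same diagonal matrix, then $P_{k,i}=\operatorname{diag}\{\xi_k,\eta_k,\zeta_k\}$, and (3) gives
$$\eta_{k+1}=\frac{1.1}{(\zeta_k+1)^{-1}+2\lambda_k},\qquad\zeta_{k+1}\ge1.76\,\eta_k .$$
Therefore
$$\eta_{k+2}\ge\frac{\eta_k+1}{1+2\lambda_{k+1}(\eta_k+1)}\ge\eta_k+1-2\lambda_{k+1}(\eta_k+1)^2 .$$
If $\eta_k$ were bounded, this would give $\eta_{k+2}\ge\eta_k+1/2$ for all large $k$, a contradiction.

This example locates the gap in the Gramian argument of [1], which uses a constant $\beta_2>0$ with $P_{k,i}^{-1}\ge\beta_2M_{k,i}^{-1}$ for all $k$. Here $\xi_k\le1.1\delta$ for $k\ge1$, so the third diagonal entry of $M_{k,i}$ is bounded. Since $\zeta_k$ is unbounded, no such constant exists.

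**Example 3 ($\delta>0$ cannot be dropped).** Take scalar nodes with $a=1$, $G=0$, $A_{k,i}=H_i=1$ and $E_{k,i}=[0.1,\,0]$. The hypotheses of [1, Theorem 2] hold. But $\gamma=3/4$, $\hat R_{k+1,i}=-5/6$ and $S_{k,i}=-1.185$, so $P_{1,i}<0$ for every $P_{0,i}>0$.

**Example 4 (optimized weights can destabilize the estimator).** Take scalar nodes with $\hat f(x)=2x$, $G=0$, $H_i=1$ and $E_{k,i}=[0,\,0.1]$. Since $2\lambda_{k,i}<0.03$ and $\delta^{-1}>5$, for $k\ge1$ one has
$$P_{k,i}\le1.1\delta<0.2,\qquad0<1-K_{1,k,i}<\frac{1.03}{6.03}<0.2 .$$
The condition of [1, Theorem 3] is (10) with $\mathcal H$ computed from $K_{1,k,i}$ alone. It holds with $\kappa_F=2$, $\kappa_{E,2}=0.1$ and $\kappa_G=1$, because its left side is at most $0.4$ and its right side exceeds $0.89$.

The optimized weight of [1, Corollary 1] is here $\alpha_{k,i}=\Phi^{(2)}/(\Phi^{(2)}+\Phi^{(3)})$. With $b$ the innovation, formula [1, (35)] gives
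$$\Phi^{(2)}\ge\frac{b^2}{\delta+4P_{k,i}+1}\ge\frac{b^2}{2},\qquad\Phi^{(3)}=0.11\,b^2 .$$
Both quantities are deterministic multiples of $b^2$, and $b\ne0$ almost surely. Hence $\alpha_{k,i}$ is deterministic and exceeds $0.8$. As $K_{2,k+1,ij}=0$, the gain in (9) lies in $(0,0.2)$. Thus, for $k\ge1$,
$$\mathbb Ee_{k+1,i}^2\ge0.64\,(4\,\mathbb Ee_{k,i}^2+1),$$
and the MSE diverges.

## V. Conclusions

Under Assumptions 1 and 2, the recursion of [1] is uniformly bounded whenever $\rho(W)\rho(G)^2<1$. The proof is a single induction in which the node dynamics play no role. The printed criterion fails without the stated corrections. For time-invariant networks, the bound yields convergence of the gains and, under the additional hypotheses of Theorem 2, bounded MSE.

## Appendix A: Proof of Theorem 1

Since $S_{k,i}>0$, all $P_{k,i}$ are well defined and positive definite.

**Part 1 (upper bound).** Put
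$$X_i=\sum_{t=0}^\infty(W^t\mathbf 1)_i\,G^t(G^t)^T .$$
The $t$-th term is positive semidefinite with norm at most $\sqrt N\,\|W^t\|\,\|G^t\|^2$. The series therefore converges by (7) and the root test. Separating the term $t=0$ gives
$$X_i=I+\sum_jw_{ij}GX_jG^T .$$

Let $c=\max\{(1+a)/\mu,\ \max_i\|P_{0,i}\|\}$, so that $P_{0,i}\le cI\le cX_i$. Because inversion reverses order,
$$M_{k+1,i}\le(1+a)S_{k,i}^{-1}\le cI,\qquad Y_{k,ij}\le P_{k,j}.$$
If $P_{k,j}\le cX_j$ for all $j$, then (3) yields
$$P_{k+1,i}\le cI+c\sum_jw_{ij}GX_jG^T=cX_i .$$
By induction, the upper bound holds with $\bar p=c\max_i\|X_i\|$.

**Part 2 (lower bound).** As in [1], discard the coupling term. By (2), (6) and Assumption 1,
$$P_{k+1,i}\ge(1+a)(Q_{k,i}^{-1}+S_{k,i})^{-1}\ge pI,\qquad p=\frac{1+a}{\kappa_\omega^{-1}+\kappa_H^2\kappa_\nu^{-1}(\delta^{-1}+2\gamma\kappa_E^2)} .$$

Finally, $\rho(W)$ is at most the largest row sum of $W$, which is at most $(a+a^2)(N-1)^2\pi_m^2$. Hence (8) implies (7). ∎

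## Appendix B: Proof of Proposition 1

If $H_iG=0$, then $Y_{k,ij}=P_{k,j}$. The estimate in Part 2 of Appendix A uses only Assumption 1 and gives $M_{k+1,i}\ge pI$. Induction on (3) then shows that
$$P_{k,i}\ge p\sum_{t=0}^{k-1}(W^t\mathbf 1)_i\,G^t(G^t)^T .$$
Since $W$ is entrywise nonnegative, $\mathbf 1^TW^t\mathbf 1\ge\rho(W)^t$. Also, $\operatorname{Tr}\big(G^t(G^t)^T\big)\ge\rho(G)^{2t}$. If (7) fails, it follows that $\sum_i\operatorname{Tr}P_{k,i}\ge pk$. ∎

## Appendix C: Proof of Corollary 1

The argument is the classical one for increasing concave operators [8]. Write (3) as $P_{k+1}=T(P_k)$ on $N$-tuples of positive semidefinite matrices, ordered componentwise. By Lemma 1, $T$ is continuous, nondecreasing and concave. Every component of $T(0)$ is at least $pI$.

**Part 1 (a fixed point).** The sequence $T^k(0)$ is nondecreasing and satisfies $T^k(0)\le P_k$. Assumption 2 holds with $\mu=2\min_i\lambda_i$, so Theorem 1 bounds this sequence. It therefore converges to a tuple $P^*=T(P^*)$ with positive definite components.

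**Part 2 (attraction).** Choose $\varepsilon\in(0,1)$ with $T(0)\ge\varepsilon P^*$. For $s\ge1$, concavity gives
$$P^*=T(P^*)\ge s^{-1}T(sP^*)+(1-s^{-1})\varepsilon P^*,$$
that is, $T(sP^*)\le[1+(1-\varepsilon)(s-1)]P^*$. Now take $s\ge1$ with $P_0\le sP^*$. Iteration gives
$$T^k(0)\le P_k\le[1+(1-\varepsilon)^k(s-1)]P^*,$$
and both bounds tend to $P^*$. ∎

## Appendix D: Proof of Theorem 2

Stack the errors and noises, and put $K_k=\operatorname{diag}\{K_{k,i}\}$. Let $\Pi_0$ be the matrix $[\pi_{ij}]$ with its diagonal set to zero. Equations (1) and (9) give
$$e_{k+1}=\mathcal H_{k+1}(A+U_k)e_k+\mathcal H_{k+1}\omega_k-K_{k+1}\nu_{k+1},\tag{11}$$
where $U_k=\operatorname{diag}\{E_{2,i}\Delta_{2,k,i}\}+a\,\Pi_0\otimes G$. Bounding $\|\Pi_0\|$ by its Frobenius norm yields
$$\|U_k\|\le u:=\kappa_{E,2}+a\pi_m\kappa_G\sqrt{N(N-1)} .$$
Since $\|A^{-1}\|\le\kappa_F^{-1}$, on every sample path
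$$\|\mathcal H_{k+1}(A+U_k)\|\le\|\mathcal H_{k+1}A\|\,(1+u/\kappa_F).$$
The right side is deterministic. By Corollary 1 and (10), it is at most some $\theta<1$ for all large $k$.

The gains are bounded, so the noise term in (11) has root-mean-square norm at most a constant $d$. In particular, every $e_k$ has a finite second moment. For all large $k$, Minkowski's inequality gives
$$(\mathbb E\|e_{k+1}\|^2)^{1/2}\le\theta\,(\mathbb E\|e_k\|^2)^{1/2}+d .$$
Thus $\limsup_k\mathbb E\|e_k\|^2\le d^2/(1-\theta)^2$.

If $U_k$ is deterministic, taking expectations in (11) gives $\mathbb Ee_{k+1}=\mathcal H_{k+1}(A+U_k)\mathbb Ee_k$. Hence $\mathbb Ee_0=0$ implies $\mathbb Ee_k=0$ for all $k$. ∎
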